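# A Short Consistency Proof for Plug-in Classifiers with Complex Objectives and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency theorem of Tavker, Ramaswamy and Narasimhan (2020) for the Split Bayes-Frank-Wolfe algorithm. The existing proof tracks primal and dual gaps and imports an error bound for the dual function. Ours uses two inductions and no duality: a perceptron-style argument bounds the multipliers, and the usual Frank-Wolfe recursion bounds the objective. The guarantee holds for every iterate, with explicit parameters. Our threshold for a "large enough" penalty depends on the sample size. We show by example that the theorem is false if none of its parameters may depend on the sample size. The same example violates the imported error bound.

## 1 Introduction

Many performance metrics and fairness criteria are convex functions of a classifier's confusion matrix. Tavker et al. (2020) [1] minimize one such function subject to constraints on others, using their Split Bayes-Frank-Wolfe (SBFW) algorithm. Their main result, Theorem 3 of [1], says that $O(1/\epsilon^2)$ calls to a plug-in routine give a classifier that is optimal and feasible up to $O(\epsilon+\sqrt\rho)$. Here $\rho$ is the statistical error of the routine.

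The optimization part of their proof takes nine lemmas and a corollary, together with a dual error bound of Gidel et al. (2018) [3]. We replace it with one observation. Strict feasibility forces the oracle outputs to point against the current multiplier estimate once that estimate is large, so the multipliers stay bounded. The constraint residual is a difference of two multiplier estimates divided by the penalty, so feasibility follows at once. Optimality then needs only the textbook Frank-Wolfe argument.

**Contributions.** (i) We prove the theorem of [1] for the same algorithm, as a consequence of a bound on every iterate (Theorem 1). The only external result used is a standard uniform deviation inequality. (ii) We show that the parameters in the theorem cannot all be independent of the sample size (Proposition 2). (iii) We show that they can be if the dual error bound is assumed (Proposition 3). Theorem 1 uses neither proposition.

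**Related Work.** The only earlier proofs we know are those in [1] and its journal version [2]. Both use duality gaps and the error bound of [3]. Garber et al. [4, Appendix A] have already pointed out a flaw in the proof of that bound.

Yurtsever et al. (2019) [5] and Wang et al. (2026) [6] avoid error bounds for different algorithms. They increase the penalty during the run, and keep the multipliers bounded by truncated or summable dual steps. SBFW has neither feature. Our Lemma 6 is the Frank-Wolfe recursion [7] run against a feasible point, as in [5].

The idea behind Lemma 5 is also borrowed. An interior point bounds the weights in herding [8], which is related to the perceptron and to Frank-Wolfe [9, 10]. It likewise bounds the virtual queues in the primal-dual Frank-Wolfe method of Wei and Neely (2018) [11]. Our step is to rewrite SBFW as two coupled averages to which this argument applies. The statistical Lemma 4 follows [1, 12], with a direct count in place of the Natarajan dimension.

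## 2 Preliminaries and Background

Let $(X,Y)$ be a random example in $\mathcal X\times[n]$, and let $\eta_j(x)=\mathbf P(Y=j\mid X=x)$. The training sample consists of an even number $N$ of i.i.d. examples. Unmarked norms are Euclidean.

**Confusion vectors.** Fix statistics $\sigma:\mathcal X\times[n]\times[n]\to[0,1]^d$. A randomized classifier $h$ has confusion vector $C[h]=\mathbf E\,\sigma(X,Y,\widehat Y)$, where $\widehat Y\sim h(X)$. This is affine in $h$, so the set $\mathcal C$ of all confusion vectors is convex.

**Learning problem.** Given convex functions $\psi,\phi_1,\dots,\phi_K$ on $[0,1]^d$, put
$$\mathcal F=\{v\in[0,1]^d:\phi_k(v)\le0\ \text{ for all }k\}.$$
Let $h^*$ minimize $\psi(C[h])$ subject to $C[h]\in\mathcal F$. We write $u^*=C[h^*]$ and $\psi^*=\psi(u^*)$.

## 3 The Reduction-based Algorithm

### 3.1 Frank-Wolfe Updates

For a penalty $\lambda>0$, the augmented Lagrangian is
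$$\mathcal L(u,v,w)=\psi(u)+\psi(v)+\langle w,u-v\rangle+\tfrac\lambda2\|u-v\|^2 .$$

**Algorithm 1 (SBFW [1]).** Take any classifier $h_0$, and set $u_0=v_0=C[h_0]$ and $w_0=0$. For $t=0,\dots,T-1$:

1. Let $a_t$ and $b_t$ be the gradients of $\mathcal L$ in $u$ and $v$ at $(u_t,v_t,w_t)$.
2. Compute $(\widehat g_{t+1},\widetilde u_{t+1})=\text{plug-in}(a_t)$ and $\widetilde v_{t+1}\in\operatorname{argmin}_{v\in\mathcal F}\langle b_t,v\rangle$.
3. Set $(u_{t+1},v_{t+1},h_{t+1})=(1-\gamma_{t+1})(u_t,v_t,h_t)+\gamma_{t+1}(\widetilde u_{t+1},\widetilde v_{t+1},\widehat g_{t+1})$.
4. Set $w_{t+1}=w_t+\eta_t(u_{t+1}-v_{t+1})$.

Return $\widehat h=h_t$ for the $t\in(T/2,T]$ that minimizes $\|u_t-v_t\|$.

The step sizes in [1] are $\eta_t=C/t$ and $\gamma_t=4\eta_t/\lambda$, for a parameter $C>0$. The first few steps need a convention, since $\eta_0$ is undefined and a weight $\gamma_t>1$ need not give a classifier. We cap the weights at one:
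$$\kappa=4C/\lambda,\qquad \gamma_t=\min\{1,\kappa/t\}\ \ (t\ge1),\qquad\gamma_0=\gamma_1,\qquad\eta_t=\lambda\gamma_t/4 .$$

### 3.2 Plug-in Routine

A class probability model $\widehat\eta$ is fitted on the first half of the sample. Given $a\in\mathbb R^d$, the routine returns the classifier
$$\widehat g(x)=\operatorname*{argmin}_{k\in[n]}\ \sum_{j=1}^n\widehat\eta_j(x)\,\langle a,\sigma(x,j,k)\rangle,$$
with ties broken in a fixed order. It also returns the average $\widetilde u$ of $\sigma(x,y,\widehat g(x))$ over the second half of the sample. For $\delta\in(0,1)$, its error level is $\rho=\rho_1+\rho_2$, where
$$\rho_1=\sqrt d\;\mathbf E\|\eta(X)-\widehat\eta(X)\|_1,\qquad \rho_2=d\sqrt{\frac{d\log d+\log(Nn^2)+\log(1/\delta)}N}.$$

## 4 Consistency Results

We use the regularity conditions in the form given in [1, Appendix A.1.1].

**Assumption 1.** *The functions $\psi$ and $\phi_k$ are convex and $L$-Lipschitz, $\psi$ is $\beta$-smooth, and $\mathcal C\cap\mathcal F$ contains a closed ball of radius $r>0$.*

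The main text of [1] takes the ball relative to the affine hull of $\mathcal C$. Its appendix passes to the form above by projecting the statistics onto that hull, and we adopt the same normalization.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\lambda\ge1$ and $C=32d\lambda/r^2$. There are constants $c_0$ and $c$, depending only on $d,L,\beta,r$, for which the following hold with probability at least $1-\delta$.*

*(a) For all $t\ge1$ and $k\in[K]$,*
$$\psi(C[h_t])\le\psi^*+c_0\Big(\rho+\frac1\lambda+\frac\lambda t\Big),\qquad \phi_k(C[h_t])\le Lc_0\Big(\rho+\frac1\lambda+\frac1t\Big).$$

*(b) (Theorem 3 of [1].) If $\lambda\ge N^{1/4}$, then for all $0<\epsilon\le\bar\epsilon:=1/\lambda$ and all $T\ge c/\epsilon^2$,*
$$\begin{aligned}\textbf{Optimality:}&\quad\psi(C[\widehat h])\le\psi(C[h^*])+c\sqrt\rho+\epsilon,\\ \textbf{Feasibility:}&\quad\phi_k(C[\widehat h])\le c\sqrt\rho+L\epsilon\quad\text{for all }k\in[K].\end{aligned}\tag{1}$$

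**Remark (Rate and consistency).** For any $\epsilon\in(0,1]$ and any $N$, part (a) with $\lambda=1/\epsilon$ gives error $O(\rho+\epsilon)$ after $1/\epsilon^2$ plug-in calls. This improves $\sqrt\rho$ to $\rho$ and needs no selection of a best iterate. The choice $\epsilon=N^{-1/2}$, which [1] uses to deduce consistency, is allowed in part (b) whenever $N^{1/4}\le\lambda\le N^{1/2}$.

**Remark (Dependence on the sample size).** The statement in [1] requires $c$ to be independent of $T$ and of the sample, as it is here. It does not say what $\lambda$, $C$ and $\bar\epsilon$ may depend on, and ours depend on $N$. One could read the statement as asserting that all three are independent of $N$. That reading is false.

**Proposition 2.** *There is a problem with $n=d=2$ and $\widehat\eta=\eta$ that satisfies Assumption 1 and has the following property. For all $\lambda,C>0$, there are an initial classifier $h_0$ and a constant $c_1>0$ such that, for every $T\ge2$,*
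$$\mathbf P\big(\psi(C[\widehat h])\ge\psi^*+c_1/\log^3T\big)\to1\qquad\text{as }N\to\infty .$$

In this problem $\rho\to0$. If $\lambda,C,\bar\epsilon,c$ were all fixed, (1) would give $c_1/\log^3T\le\sqrt{c/T}$ for all large $T$, which is impossible.

**Remark (The dual error bound).** Let $\xi(w)=\inf_{\mathcal C\times\mathcal F}\mathcal L(\cdot,\cdot,w)$, with maximum value $\xi^*$ and set of maximizers $\mathcal W^*$. With its constants merged, [3, Theorem 1] asserts that for some $\alpha>0$,
$$\xi^*-\xi(w)\ge\alpha\min\{\operatorname{dist}(w,\mathcal W^*)^2,\ \operatorname{dist}(w,\mathcal W^*)\}\quad\text{for all }w.\tag{2}$$
The proof in [1] applies this to a slight enlargement of $\mathcal C$. The problem in Proposition 2 violates (2). When (2) does hold, the stronger reading follows from one further recursion.

**Proposition 3.** *Fix $\lambda\ge1$, and suppose Assumption 1 and (2) hold. For every $C$ above a threshold independent of $N$, there is a constant $c$, independent of $N$, $T$ and the sample, such that with probability at least $1-\delta$, (1) holds for all $\epsilon\in(0,1]$ and $T\ge c/\epsilon^2$.*

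## 5 Conclusion

Strict feasibility alone keeps the multipliers of SBFW bounded, and this is enough for consistency with $O(1/\epsilon^2)$ plug-in calls. A dual error bound matters only if the same rate is wanted with parameters fixed once and for all, and such a bound does not follow from the regularity conditions.

## A Proofs

### A.1 Proof Setup

In this appendix, $O(\cdot)$ hides only constants that depend on $d,L,\beta,r$. Note that $r\le1/2$, since the ball lies in the unit cube.

**Step sizes.** The sequence $1/\gamma_t$ grows by at most $1/\kappa$ per step. For all $t\ge0$,
$$\gamma_t/2\le\gamma_{t+1}\le\gamma_t\le1,\qquad\gamma_t-\gamma_{t+1}\le\gamma_t\gamma_{t+1}/\kappa.\tag{3}$$

**The updates as averages.** Define
$$e_t=u_t-v_t,\qquad s_t=\widetilde u_t-\widetilde v_t,\qquad z_t=w_t/\lambda,\qquad p_t=z_t+e_t .$$
Then $\|e_t\|,\|s_t\|\le\sqrt d$, and the gradients are $a_t=\nabla\psi(u_t)+\lambda p_t$ and $b_t=\nabla\psi(v_t)-\lambda p_t$. Steps 3 and 4 say that $e_{t+1}=(1-\gamma_{t+1})e_t+\gamma_{t+1}s_{t+1}$ and $z_{t+1}=z_t+\frac{\gamma_t}4e_{t+1}$. Substituting $e=p-z$ gives
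$$p_{t+1}=(1-\theta)p_t+\theta z_t+\nu s_{t+1},\qquad\big(1+\tfrac{\gamma_t}4\big)z_{t+1}=z_t+\tfrac{\gamma_t}4p_{t+1},\tag{4}$$
where
$$\theta=\gamma_{t+1}-\tfrac{\gamma_t}4(1-\gamma_{t+1}),\qquad\nu=\big(1+\tfrac{\gamma_t}4\big)\gamma_{t+1}.$$
By (3), $0\le\theta\le\gamma_{t+1}\le\nu\le\frac54\gamma_{t+1}$.

### A.2 Proof of Theorem 1

*Proof.* The functions $\psi$ and $\phi_k$ vary by at most $L\sqrt d$ on the cube. So if $5\rho>r$, both parts hold for large enough constants. Assume $5\rho\le r$, and work on the event of Lemma 4 below. Our choice of $C$ gives $\kappa=128d/r^2$, so $\gamma_t=O(1/t)$.

The vector $C[h_t]-u_t$ is a convex combination of $0$ and the errors $C[\widehat g_j]-\widetilde u_j$. Lemmas 4 and 5 therefore give
$$\|C[h_t]-u_t\|\le5\rho,\qquad\|z_t\|,\ \|e_t\|=O(1/\lambda+\gamma_t).$$
Since $v_t\in\mathcal F$, we have $\phi_k(C[h_t])\le L(5\rho+\|e_t\|)$, which is the second bound in (a). For the first, Lemma 6 gives
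$$\begin{aligned}2\psi(u_t)&\le\psi(u_t)+\psi(v_t)+L\|e_t\|\\&\le\mathcal L(u_t,v_t,w_t)+(L+\lambda\|z_t\|)\|e_t\|\ \le\ 2\psi^*+O(\rho+1/\lambda+\lambda\gamma_t),\end{aligned}$$
and $\psi(C[h_t])\le\psi(u_t)+5L\rho$.

For (b), note that $N^{-1/2}\le\rho\le1$, so $\rho+1/\lambda\le2\sqrt\rho$. The returned index satisfies $t>T/2$, so
$$1/t\le\lambda/t\le2\lambda\epsilon^2/c\le2\epsilon/c .$$
Thus (a) implies (1) whenever $c\ge2c_0\max\{1,L\}$. □

#### A.2.1 The Plug-in Lemma

**Lemma 4.** *With probability at least $1-\delta$, for all $a\in\mathbb R^d$ and $u\in\mathcal C$, the output $(\widehat g,\widetilde u)$ of $\text{plug-in}(a)$ satisfies*
$$\|\widetilde u-C[\widehat g]\|\le5\rho,\qquad\langle a,\widetilde u-u\rangle\le5\rho\|a\| .$$

*Proof.* Condition on the first half of the sample. Let $\widehat C[h]$ be the confusion vector when labels are drawn from $\widehat\eta(X)$. Then $\|\widehat C[h]-C[h]\|\le\rho_1$ for every $h$. By construction $\widehat g$ minimizes $\langle a,\widehat C[h]\rangle$, so
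$$\langle a,C[\widehat g]-u\rangle\le2\rho_1\|a\| .$$
It remains to show that $\|\widetilde u-C[\widehat g]\|\le5\rho_2$ for all $a$.

We use the Rademacher bound with Massart's lemma [13, Theorems 3.3 and 3.7], in the following form. Suppose a class of $[0,1]$-valued functions has at most $\Pi$ restrictions to any $M$ points. Then, with probability at least $1-\delta'$, all its averages over $M$ i.i.d. points are within
$$2\sqrt{2\log\Pi/M}+\sqrt{\log(2/\delta')/(2M)}$$
of their expectations.

On $M=N/2$ points, $\widehat g$ is determined by the signs, in $\{-,0,+\}$, of $m=M\binom n2$ linear forms in $a$. Let $F(m,d)$ be the largest possible number of sign patterns. A new nonzero form splits only those cells that meet its kernel, each into at most three. Hence $F(m,d)\le F(m-1,d)+2F(m-1,d-1)$, and induction gives $F(m,d)\le(2m+1)^d\le(Nn^2)^d$.

Applying the deviation bound to each coordinate, with $\delta'=\delta/d$, yields
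$$\|\widetilde u-C[\widehat g]\|\le\sqrt d\,\Big(4\sqrt{d\log(Nn^2)/N}+\sqrt{\log(2d/\delta)/N}\Big)\le5\rho_2 .\qquad\square$$

On this event, the two oracle calls together satisfy, for all $u\in\mathcal C$ and $v\in\mathcal F$,
$$\langle a_t,\widetilde u_{t+1}-u\rangle+\langle b_t,\widetilde v_{t+1}-v\rangle\le5\rho\,(L+\lambda\|p_t\|).\tag{5}$$
The next two lemmas assume (5), $5\rho\le r$, $\lambda\ge1$ and $\kappa\ge128d/r^2$.

#### A.2.2 Bounding the Multipliers

**Lemma 5.** *For all $t\ge0$,*
$$\|p_t\|\le P_t:=\frac1r\Big(\frac{6L\sqrt d}\lambda+7d\gamma_t\Big),\qquad\|z_t\|\le Z_t:=P_t+\frac{r\gamma_t}4 .$$
*In particular, $p_t$, $z_t$ and $e_t=p_t-z_t$ have norm $O(1/\lambda+\gamma_t)$.*

*Proof.* In (5), take $u,v$ to be antipodal points of the ball with $\langle p_t,u-v\rangle=-2r\|p_t\|$. The terms containing $\nabla\psi$ contribute at most $2L\sqrt d$. Since $5\rho\le r$, we get
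$$\langle p_t,s_{t+1}\rangle+r\|p_t\|\le3L\sqrt d/\lambda.\tag{6}$$
Also, by (3), the claimed bounds shrink slowly:
$$P_t-P_{t+1}\le Z_t-Z_{t+1}\le\frac{8d}{r\kappa}\gamma_t\gamma_{t+1}\le\frac r{16}\gamma_t\gamma_{t+1}.\tag{7}$$

We induct on $t$, starting from $p_0=z_0=0$. Put $q=(1-\theta)p_t+\theta z_t$ and $Q=P_t+\nu r/4$. The induction hypothesis gives $\|q\|\le Q$. Since $5\nu\le7\gamma_t$, we have $rQ\ge6L\sqrt d/\lambda+5\nu d$, and in particular $Q\ge2\nu r$.

The left side of (6) is $2\sqrt d$-Lipschitz in $p_t$, and $\|q-p_t\|=\theta\|e_t\|\le\nu\sqrt d$. Therefore
$$\langle q,s_{t+1}\rangle\le-r\|q\|+3L\sqrt d/\lambda+2\nu d .$$
Expanding $p_{t+1}=q+\nu s_{t+1}$, we obtain
$$\begin{aligned}\|p_{t+1}\|^2&\le\|q\|\,(\|q\|-2\nu r)+\nu\,(6L\sqrt d/\lambda+5\nu d)\\&\le Q(Q-2\nu r)+\nu rQ\ \le\ (Q-\nu r/2)^2 .\end{aligned}$$
So $\|p_{t+1}\|\le P_t-\nu r/4\le P_{t+1}$, by (7). Finally, (4) and (7) give
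$$\big(1+\tfrac{\gamma_t}4\big)\|z_{t+1}\|\le Z_t+\tfrac{\gamma_t}4\big(Z_{t+1}-\tfrac r4\gamma_{t+1}\big)\le\big(1+\tfrac{\gamma_t}4\big)Z_{t+1}.\qquad\square$$

#### A.2.3 Bounding the Lagrangian

**Lemma 6.** *For all $t\ge1$, $\ E_t:=\mathcal L(u_t,v_t,w_t)-2\psi^*\le O(\rho+1/\lambda+\lambda\gamma_t)$.*

*Proof.* Write $\gamma=\gamma_{t+1}$. The function $\mathcal L(\cdot,\cdot,w_t)$ is convex and $(\beta+2\lambda)$-smooth, and the primal step has squared length at most $2d\gamma^2$. The dual step raises $\mathcal L$ by exactly $\eta_t\|e_{t+1}\|^2$. Apply smoothness, then (5), then convexity. For all $u\in\mathcal C$ and $v\in\mathcal F$, this gives
$$\begin{aligned}E_{t+1}\le{}&(1-\gamma)E_t+\gamma\big(\mathcal L(u,v,w_t)-2\psi^*\big)\\&+5\rho\gamma(L+\lambda\|p_t\|)+(\beta+2\lambda)d\gamma^2+\tfrac{\lambda\gamma_t}4\|e_{t+1}\|^2 .\end{aligned}\tag{8}$$
Take $u=v=u^*$, so that the second term vanishes. By Lemma 5, $\gamma_t\le2\gamma$ and $\rho\le1$, we get
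$$E_{t+1}\le(1-\gamma)E_t+\gamma(A+B\gamma),\qquad A=O(\rho+1/\lambda),\quad B=O(\lambda),$$
with $A,B\ge0$ independent of $t$.

It follows that $E_t\le A+2B\gamma_t$. This holds at $t=1$ because $\gamma_1=1$. It passes from $t$ to $t+1$ because, by (3) and $\kappa\ge2$,
$$2(1-\gamma)\gamma_t+\gamma^2\le2\gamma_t-\gamma\gamma_t\le2\gamma .\qquad\square$$

This completes the proof of Theorem 1.

## B Parameters That Do Not Depend on the Sample Size

### B.1 Proof of Proposition 2

**The problem.** Let $X$ have density $2x$ on $[0,1]$. Use labels $\{0,1\}$ with $\mathbf P(Y=0\mid X=x)=x$, and let $\sigma=(\widehat y,(1-y)\widehat y)$. The two coordinates are the coverage and the false positive probability. Put
$$\ell(u)=3u_2-u_1,\qquad\psi(u)=u_2+\tfrac12\big(\ell(u)-\tfrac12\big)_+^2,\qquad\phi(u)=u_1^2-u_2 .$$
The set $\mathcal C$ is two-dimensional and symmetric about $(1/2,1/3)$, which is also interior to $\mathcal F$. So Assumption 1 holds. Always predicting $0$ is optimal, and $\psi^*=0$.

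For a cost vector $(-\tau,1)$ with $0<\tau<1$, the linear minimizers over $\mathcal C$ and $\mathcal F$ are unique. They are
$$U(\tau)=(\tau^2,\tfrac23\tau^3),\qquad V(\tau)=(\tau/2,\tau^2/4),$$
where $U(\tau)$ comes from predicting $1$ when $x<\tau$. For a cost vector with positive entries, the unique minimizer over $\mathcal F$ is $0$.

**The run with exact oracles.** Fix $\lambda$ and $C$. Put $y_t=\lambda p_t$ and $R=\min\{1/8,1/(40\lambda)\}$, and define
$$\mathcal T=\{y\in\mathbb R^2:-R\le y_2\le R+y_1\},\qquad x_t=-y_{t,1},\qquad m_t=\min\{x_t,-w_{t,1}\}.$$
Call a time $t\ge1$ *good* if $y_t,w_t\in\mathcal T$, $\ \ell(u_t),\ell(v_t)\le1/2$, and $m_t>0$.

Let $h_0$ predict $1$ with constant probability $1/2+\zeta$, for a small $\zeta>0$. Then $\nabla\psi(u_0)=(-\zeta,1+3\zeta)$. With $\tau_0=\zeta/(1+3\zeta)$,
$$s_1=U(\tau_0)-V(\tau_0)=(-\zeta/2,0)+O(\zeta^2).$$
At time $1$, both $y_t$ and $w_t$ are fixed positive multiples of $s_1$. Moreover $\ell(u_1)$ and $\ell(v_1)$ tend to $(1-\gamma_1)/2<1/2$ as $\zeta\to0$. So time $1$ is good for small $\zeta$, and $m_1$ and $x_1$ are both $\Theta(\zeta)$.

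At a good time, $0<x_t\le2R$ and $|y_{t,2}|\le R$. The gradients are $a_t=(-x_t,1+y_{t,2})$ and $b_t=(x_t,1-y_{t,2})$. Hence
$$\widetilde v_{t+1}=0,\qquad s_{t+1}=\widetilde u_{t+1}=U(\tau_t),\qquad\text{where }x_t/2\le\tau_t\le2x_t\le1/2 .$$
We have $\ell(U(\tau_t))\le0$, and adding a positive multiple of $U(\tau_t)$ maps the convex set $\mathcal T$ into itself. By (4), time $t+1$ is therefore good as long as $m_{t+1}>0$. Also by (4),
$$x_{t+1}\ge\theta m_t+(1-\theta)x_t-5\lambda\gamma_{t+1}x_t^2,\qquad m_{t+1}\ge\min\{m_t,x_{t+1}\},\tag{9}$$
and $\max\{x_t,-w_{t,1}\}$ does not increase. So each step lowers $m_t$ by at most $O(\zeta^2)$. Fix $\zeta$ small enough that all times up to $t_0=\lceil2\kappa\rceil$ are good.

For $t\ge t_0$ we have $\theta\le1/2$. The first lower bound in (9) is then nondecreasing in $x_t\in[0,2R]$, so
$$m_{t+1}\ge m_t(1-5\lambda\gamma_{t+1}m_t).$$
Since $5\lambda m_t\le1/4$, all times are good, and $1/m_{t+1}\le1/m_t+10\lambda\gamma_{t+1}$ for $t\ge t_0$. Summing gives $m_t=\Omega(1/\log(t+1))$.

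Now $u_{t,2}$ is a convex combination of $u_{0,2}\ge1/3$ and the numbers $\frac23\tau_j^3$ for $j<t$. So there is $c_1>0$ such that $\psi(u_t)\ge2c_1/\log^3T$ whenever $T\ge2$ and $t\le T$.

**The run with samples.** Fix $T$ and let $N\to\infty$. Since $\widehat\eta=\eta$, the plug-in classifier is an exact minimizer. By Lemma 4, its estimation error tends to zero in probability, uniformly in the cost vector. Both exact oracles are continuous at every cost vector met above, and $\nabla\psi$ is continuous. By induction, $u_t,v_t,w_t$ and $C[h_t]$ converge in probability to their exact-oracle values for all $t\le T$. This proves the proposition. □

**Failure of (2).** In this problem $\xi^*=\xi(0)=0$. If $w$ has first coordinate $-x<0$, then $\mathcal L(U(\tau),0,w)=-x\tau^2+O(\tau^3)$ is negative for small $\tau$, so $w\notin\mathcal W^*$. Hence $w=(-\tau,0)$ is at distance at least $\tau$ from $\mathcal W^*$. However,
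$$\xi(w)\ge\min_{u\in\mathcal C}(u_2-\tau u_1)+\min_{v\in\mathcal F}(v_2+\tau v_1)=-\tau^3/3 .$$
Letting $\tau\to0$ contradicts (2).

### B.2 Proof of Proposition 3

*Proof.* As before, we may assume $5\rho\le r$ and work on the event of Lemma 4. Take $\kappa\ge128d/r^2$. Here $O(\cdot)$ may also depend on $\lambda$, $C$ and $\alpha$.

The convex function $e\mapsto\inf\{\psi(u)+\psi(v):u\in\mathcal C,\ v\in\mathcal F,\ u-v=e\}$ is finite near $0$, so it has a subgradient there. Thus $\xi^*=2\psi^*$, and this value is attained. For any $w^*\in\mathcal W^*$, the point $(u^*,u^*)$ minimizes $\mathcal L(\cdot,\cdot,w^*)$. The penalty has zero gradient at that point, so
$$\psi(u)+\psi(v)+\langle w^*,u-v\rangle\ge2\psi^*\quad\text{on }\mathcal C\times\mathcal F.\tag{10}$$
Antipodal points of the ball give $\|w^*\|\le L\sqrt d/r$.

Let $w_t^*$ be the projection of $w_t$ onto $\mathcal W^*$, and put $f_t=w_t-w_t^*$. Lemma 5 bounds $\|f_t\|$ independently of $t$, $\kappa$ and $N$. So (2) gives
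$$\xi^*-\xi(w_t)\ge3\omega\|f_t\|^2/\lambda$$
for some $\omega\in(0,1/3]$ independent of $t$, $\kappa$ and $N$. We further require $\kappa\ge2/\omega$. Define
$$G_t=\psi(u_t)+\psi(v_t)+\langle w_t^*,e_t\rangle-2\psi^*,\qquad H_t=\tfrac\lambda4\|e_t\|^2+\tfrac1\lambda\|f_t\|^2 .$$
By (10) and $\|u_t-C[h_t]\|\le5\rho$, we have $G_t\ge-O(\rho)$. As is usual for multiplier methods, we add a squared dual distance to the Lagrangian:
$$\Phi_t=E_t+\tfrac2\lambda\|f_t\|^2=G_t+\langle f_t,e_t\rangle+2H_t .$$
Since $|\langle f_t,e_t\rangle|\le H_t$, we have $G_t+H_t\le\Phi_t\le G_t+3H_t$.

Write $\gamma=\gamma_{t+1}$, so that $\gamma_t=\gamma+O(\gamma^2)$ and $e_{t+1}=e_t+O(\gamma)$. Take the infimum over $(u,v)$ in (8), and use $\|f_{t+1}\|\le\|f_t+\eta_te_{t+1}\|$. This gives
$$\begin{aligned}E_{t+1}&\le(1-\gamma)E_t-\gamma\big(\xi^*-\xi(w_t)\big)+\gamma\tfrac\lambda4\|e_t\|^2+O(\gamma\rho+\gamma^2),\\ \tfrac2\lambda\|f_{t+1}\|^2&\le\tfrac2\lambda\|f_t\|^2+\gamma\langle f_t,e_t\rangle+O(\gamma^2).\end{aligned}$$
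Add these and substitute $E_t=G_t+\langle f_t,e_t\rangle+\frac\lambda2\|e_t\|^2$. The inner products cancel, leaving
$$\Phi_{t+1}\le\Phi_t-\gamma(G_t+3\omega H_t)+O(\gamma\rho+\gamma^2)\le(1-\omega\gamma)\Phi_t+O(\gamma\rho+\gamma^2).$$

We have $\Phi_1=O(1)$. Since $\omega\kappa\ge2$, (3) gives $2(1-\omega\gamma)\gamma_t+\omega\gamma^2\le2\gamma$. The induction in Lemma 6 therefore yields $\Phi_t\le O(\rho+1/t)$.

It follows that $G_t\le O(\rho+1/t)$ and $\|e_t\|=O(\sqrt\rho+t^{-1/2})$. Finally,
$$2\psi(C[h_t])\le2\psi^*+G_t+O(\rho+\|e_t\|),\qquad\phi_k(C[h_t])\le L(5\rho+\|e_t\|).$$
For $t>T/2\ge c/(2\epsilon^2)$ and $c$ large enough, these bounds give (1). □
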